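\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\defeq}{\triangleq}
\newcommand{\simf}{\mathrel{\Vdash_{\!f}}}

\title{A Path Formula for Robust Algebraic Program Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unrolling a loop, or splitting it into phases, should not make a program analysis less precise. Kincaid and Zhu established a guarantee of this kind for algebraic analyses with robust operators: on reducible flow graphs, vertex elimination in an admissible order respects loop-preserving stuttering simulations. Their proof eliminates the vertices of two graphs in lock step, and rebuilds the simulation after each step.

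This paper gives a short, self-contained proof. We show that, over any pre-Kleene algebra, elimination computes a join over paths of the original graph, in which each vertex contributes its own loop summary. The simulation can then be applied one path at a time. We make explicit two conventions on which the original proof also relies: only the root is mapped to the root, and no star is inserted at a vertex without a self-loop (which is automatic when $0^*=1$). Small examples show that neither can simply be dropped.
\end{abstract}

\section{Introduction} \label{sec:introduction}

An algebraic program analysis summarizes a program by evaluating a regular expression for its paths in an algebra of summaries. The star of such an algebra only approximates iteration, so two expressions for the same behavior can have different values. It is therefore not obvious what happens to the result when the loops of a program are restructured.

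The main theorem of Kincaid and Zhu \cite[Theorem~5]{KZ2026} addresses this question.\footnote{Our numbering and our comments on \cite{KZ2026} refer to its arXiv version.} Suppose that the operators of an analysis are robust, and that a reducible flow graph $G$ is related to a reducible flow graph $H$ by a \emph{loop-preserving stuttering simulation}, consisting of a map $h$ on vertices and a transformation $f$ on weights. The theorem asserts that the summary of each vertex $v$ of $G$ is simulated, modulo $f$, by the summary of $h(v)$.

The only proof that we know of is the original one \cite[Appendix~B]{KZ2026}. It repeatedly eliminates a vertex of $H$ together with its preimage in $G$, and shows that the hypotheses still hold. They do not survive in their original form, so the argument introduces graphs with parallel edges, an intermediate graph, contractions of paths, and a distance function for each loop. It also tracks dominance, reducibility, and loop membership through elimination. This takes eight lemmas, in addition to a separate theorem that summaries do not depend on the admissible order chosen.

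Our proof needs none of these constructions, because it applies the hypotheses only to the two graphs that are given. We contribute the following.
\begin{itemize}
\item (Section~\ref{sec:paths}) We give a formula for the weights computed by vertex elimination, valid for every flow graph, elimination order, and pre-Kleene algebra. Each weight is a join over paths of the original graph, where a path picks up the loop summary of each eliminated vertex that it enters.
\item (Section~\ref{sec:robustness}) We deduce the theorem of Kincaid and Zhu by two short inductions. Independence of the admissible order is a corollary, and $H$ need not be reducible once an admissible order for it is fixed.
\end{itemize}

We work under two conventions that the original proof uses but its statement omits. The first is that $h$ maps the root of $G$, and no other vertex, to the root of $H$. The second is that eliminating a vertex with no self-loop inserts the factor $1$; this agrees with the rule printed in \cite{KZ2026} whenever $0^*=1$. Appendix~\ref{sec:conventions} locates both in the original proof and shows that the statement is false if either is omitted.

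\subsection{Related Work}

\paragraph{Algebraic program analysis}
The use of path expressions for program analysis goes back to Tarjan \cite{Tarjan1981a,Tarjan1981b}. Cyphert et al.\ \cite{CBKR2019} introduced pre-Kleene algebras in order to compare the precision of different path expressions. Robust analyses, admissible orders, loop preservation, and the theorem proved here are due to Kincaid and Zhu \cite{KZ2026}. Two algebraic steps of our argument also occur in theirs: merging adjacent stars by $a^*a^*=a^*$, and bounding the body of a loop by a power $b^n$ so as to apply $(b^n)^*\leq b^*$.

\paragraph{Elimination and sums over paths}
Induction on the set of vertices allowed in the interior of a path is the classical method of McNaughton and Yamada \cite{MY1960}; see Backhouse and Carr\'e \cite{BC1975} for its relation to Gauss--Jordan elimination. When the algebra is a quantale, so that the star is exact, an algebraic analysis computes the join of the ordinary weights of paths \cite[Theorem~4.8]{FK2013}. That equality fails for an approximate star. To restore it, we attach to each vertex a factor that accounts for its cycles. This device is known as \emph{dressing} in work on exact sums of walks \cite{GTJ2012,Thwaite2014}, and we borrow the term. Lemma~\ref{lem:paths} is the classical induction, carried out for dressed weights and an approximate star.

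\section{Overview} \label{sec:overview}

Figure~\ref{fig:overview} shows a graph $H$ with two nested loops. The graph $G$ is obtained from it by unrolling the outer loop twice, and splitting the second copy of the inner loop into phases $c_1,c_2\leq c$. The map $h$ forgets the subscripts of vertices.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,v/.style={circle,draw,inner sep=1pt,minimum size=18pt}]
\node at (-0.8,0) {$H$:};
\node[v] (r) at (0,0) {$r$};
\node[v] (x) at (1.3,0) {$x$};
\node[v] (y) at (2.8,0) {$y$};
\draw (r) edge[->] node[above]{$1$} (x);
\draw (x) edge[->,bend left] node[above]{$a$} (y);
\draw (y) edge[->,bend left] node[below]{$d$} (x);
\draw (y) edge[->,loop above] node{$c$} (y);
\node at (4.2,0) {$G$:};
\node[v] (s) at (5,0) {$r$};
\node[v] (x1) at (6.3,0) {$x_1$};
\node[v] (y1) at (7.6,0) {$y_1$};
\node[v] (x2) at (8.9,0) {$x_2$};
\node[v] (y2) at (10.2,0) {$y_2$};
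\node[v] (y3) at (11.5,0) {$y_3$};
\draw (s) edge[->] node[above]{$1$} (x1);
\draw (x1) edge[->] node[above]{$a$} (y1);
\draw (y1) edge[->] node[above]{$d$} (x2);
\draw (x2) edge[->] node[above]{$a$} (y2);
\draw (y2) edge[->] node[above]{$1$} (y3);
\draw (y3) edge[->,bend left=25] node[below]{$d$} (x1);
\draw (y1) edge[->,loop above] node{$c$} (y1);
\draw (y2) edge[->,loop above] node{$c_1$} (y2);
\draw (y3) edge[->,loop above] node{$c_2$} (y3);
\end{tikzpicture}
\caption{Two nested loops, before and after unrolling and phase splitting.}
\label{fig:overview}
\end{figure}

Call the star that is inserted when a vertex is eliminated its \emph{pivot}. With inner loops eliminated first, the pivots of $H$ are $c^*$ at $y$ and $(ac^*d)^*$ at $x$. The pivots of $y_1,y_2,y_3$ are $c^*,c_1^*,c_2^*$, each of which is at most the pivot of $y$. The pivot of $x_2$ is $1$, since $x_2$ heads no loop. Now follow the outer cycle of $G$, writing down each edge weight and each pivot that is passed:
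\[
a\,c^*\,d\cdot 1\cdot a\,c_1^*\cdot 1\cdot c_2^*\,d
\;\leq\; ac^*d\cdot a\,c^*c^*\,d \;=\; (ac^*d)^2 .
\]
The left-hand side is the loop body at $x_1$. Hence the pivot of $x_1$ is at most $((ac^*d)^2)^*$, which is at most the pivot of $x$.

The general proof has the same three steps. Loop bodies and summaries can be read off paths in this way (Lemma~\ref{lem:paths}). A comparison of pivots gives a comparison of paths (Lemma~\ref{lem:transfer}). A comparison of cycles then gives a comparison of the next pivot (Lemma~\ref{lem:pivots}).

\section{Background and Notation} \label{sec:background}

This section collects the definitions that we need from \cite{KZ2026}.

\subsection{Robust Algebraic Analyses}

A \textbf{pre-Kleene algebra} (PKA) is an idempotent semiring, ordered by $a\leq b$ iff $a+b=b$, with a monotone operation $(-)^*$ such that
\[
1\leq a^*,\qquad a\leq a^*,\qquad a^*a^*=a^*,\qquad (a^n)^*\leq a^*\quad(n\in\mathbb{N}).
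\]

A \textbf{robust algebraic analysis} over a category $\mathbf{B}$ is a category $\mathbf{A}$ with a faithful functor to $\mathbf{B}$, in which the objects over each $X\in\mathbf{B}$ form a PKA $A_X$. For $f:X\to Y$, $a\in A_X$, and $b\in A_Y$, write $a\simf b$ (``$b$ simulates $a$ modulo $f$'') if some arrow $a\to b$ lies over $f$. Two conditions are imposed. First, $\simf$ is $\leq$ when $f$ is an identity. Second, the operations are concrete functors, which amounts to (C1) below. Composing arrows then gives (C2).
\begin{itemize}
\item[(C1)] $0\simf 0$ and $1\simf 1$. If $a\simf b$ and $a'\simf b'$, then $a+a'\simf b+b'$, $aa'\simf bb'$, and $a^*\simf b^*$.
\item[(C2)] If $a\simf b$ and $b\leq b'$, then $a\simf b'$.
\end{itemize}

\subsection{Flow Graphs and Vertex Elimination}

A \textbf{flow graph} $G$ over a PKA is a finite directed graph $\tuple{V_G,E_G}$ with a root $r_G$ and a weight $w_G(p,q)$ on each edge. Non-edges have weight $0$. Paths may repeat vertices, $\epsilon$ is the empty path, and a cycle is a non-empty closed path. A path \textbf{enters} the target of each of its edges. Its \textbf{interior} vertices are the targets of all edges but the last.

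The \textbf{pivot} of a vertex $v$ is $s\defeq w_G(v,v)^*$ if $v$ has a self-loop, and $s\defeq 1$ otherwise. (If $0^*=1$, it is $w_G(v,v)^*$ in both cases.) In either case
\begin{equation} \label{eq:pivot}
1\leq s,\qquad ss=s,\qquad s\,w_G(v,v)\,s\leq s .
\end{equation}
\textbf{Eliminating} $v$ yields a graph $G/v$ on the same vertices, in which no edge leaves $v$. For $p\neq v$, the pair $\tuple{p,q}$ is an edge of $G/v$ iff it is an edge of $G$ or both $\tuple{p,v}$ and $\tuple{v,q}$ are, and
\begin{equation} \label{eq:eliminate}
w_{G/v}(p,q)\defeq
\begin{cases}
w_G(p,q)+w_G(p,v)\,s\,w_G(v,q) & \text{if } q\neq v,\\
w_G(p,v)\,s & \text{if } q=v.
\end{cases}
\end{equation}
An \textbf{order} for $G$ is an enumeration of its non-root vertices. Given an order, the \textbf{summary} $\sem{G}(v)$ is the weight of $\tuple{r_G,v}$ after these vertices have been eliminated in turn.

A vertex $u$ \textbf{dominates} $v$ if $u$ lies on all paths from the root to $v$. The graph is \textbf{reducible} if each cycle has a vertex that dominates the whole cycle. A \textbf{local cycle} of $v$ is a cycle from $v$ to $v$ whose vertices are all dominated by $v$. It is \textbf{primitive} if $v$ is not an interior vertex. The vertices on local cycles of $v$ form the set $L_G(v)$; note that $r_G\notin L_G(v)$ when $v\neq r_G$. An order is \textbf{admissible} if each non-root vertex $v$ is preceded by all members of $L_G(v)\setminus\set{v}$. When all vertices are reachable from the root, one obtains such an order by listing each vertex before its proper dominators.

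\subsection{Loop-Preserving Stuttering Simulations}

Let $G$ and $H$ be flow graphs over $A_X$ and $A_Y$, let $h:V_G\to V_H$, and let $f:X\to Y$. An edge $\tuple{u,v}$ of $G$
\begin{itemize}
\item may be \textbf{kept} if $\tuple{h(u),h(v)}\in E_H$ and $w_G(u,v)\simf w_H(h(u),h(v))$;
\item may be \textbf{erased} if $h(u)=h(v)$ and $w_G(u,v)\simf 1$.
\end{itemize}
The pair $\tuple{h,f}$ is a \textbf{stuttering simulation} if every edge may be kept or erased. A \textbf{witness} is a map $\rho$ from paths of $G$ to paths of $H$ that makes these choices. That is, $\rho(\epsilon)=\epsilon$, and for each path $\pi\tuple{u,v}$, either the last edge may be kept and $\rho(\pi\tuple{u,v})=\rho(\pi)\tuple{h(u),h(v)}$, or it may be erased and $\rho(\pi\tuple{u,v})=\rho(\pi)$. If $\pi$ runs from $p$ to $q$, then $\rho(\pi)$ runs from $h(p)$ to $h(q)$.

\begin{definition} \label{def:loop-preserving}
A stuttering simulation is \textbf{loop-preserving} if it has a witness $\rho$ such that the following hold for every $v\in V_G$.\footnote{In \cite{KZ2026}, non-nesting is printed without ``$u\neq v$'', which would exclude every loop. Our use of ``primitive'' is that of their appendix; such cycles are also primitive in the sense of their main text (not a repetition of another cycle). Both readings can only weaken the hypothesis of the theorem.}
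\begin{itemize}
\item \textit{(Loop membership)} $h$ maps $L_G(v)$ into $L_H(h(v))$.
\item \textit{(Non-nesting)} If $u\in L_G(v)$, $u\neq v$, and $h(u)=h(v)$, then $L_G(u)=\emptyset$.
\item \textit{(Consistent unrolling)} There is an $n\geq 1$ such that, for each primitive local cycle $\pi$ of $v$, exactly $n$ edges of $\rho(\pi)$ (counted with repetition) have source $h(v)$.
\end{itemize}
\end{definition}

\section{A Path Formula for Vertex Elimination} \label{sec:paths}

This section expresses the weights computed by elimination in terms of paths of the original graph.

A PKA need not have infinite sums. For a set $S$ of its elements, we therefore write $a=\bigsqcup S$ to mean that $a$ is an upper bound of $S$ \emph{and} a sum of finitely many members of $S$ (the empty sum being $0$). If $a=\bigsqcup S$ and $a'=\bigsqcup S'$, then the semiring laws give
\begin{equation} \label{eq:join}
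a+a'=\bigsqcup\,(S\cup S'),\qquad aa'=\bigsqcup\,\set{zz' : z\in S,\ z'\in S'} .
\end{equation}
From (C1), (C2), and $c+c=c$ we also obtain:
\begin{itemize}
\item[($\dagger$)] If $a=\bigsqcup S$ and $z\simf c$ for all $z\in S$, then $a\simf c$.
\end{itemize}

Fix a flow graph $G$ and an order, and let $s_v$ be the pivot of $v$ at the time that $v$ is eliminated. Let $U$ be an initial segment of the order. We write $G/U$ for the graph reached by eliminating $U$, and $w_U$ for its weights. Put $s^U_v\defeq s_v$ if $v\in U$, and $s^U_v\defeq 1$ otherwise.

\begin{definition}
$P_U(p,q)$ is the set of non-empty paths of $G$ from $p$ to $q$ whose interior vertices lie in $U$. The \textbf{dressed weight} of a path of $G$ is given by
\[
W_U(\epsilon)\defeq 1,\qquad W_U(\pi\tuple{u,v})\defeq W_U(\pi)\,w_G(u,v)\,s^U_v .
\]
\end{definition}

The dressed weight of a concatenation of paths is the product of their dressed weights.

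\begin{lemma}[Path formula] \label{lem:paths}
Let $p\notin U$ and $q\in V_G$. Then $\tuple{p,q}$ is an edge of $G/U$ iff $P_U(p,q)\neq\emptyset$, and
\[
w_U(p,q)=\bigsqcup\,\set{W_U(\pi):\pi\in P_U(p,q)} .
\]
\end{lemma}
\begin{proof}
We use induction on $U$. The set $P_\emptyset(p,q)$ consists of the edge $\tuple{p,q}$ if there is one, and is empty otherwise, so the claim holds for $U=\emptyset$.

Let $v$ be the vertex that follows $U$, let $U'=U\cup\set{v}$, and let $p\notin U'$. Write $s=s_v$. Let $t=s$ if $q=v$, and $t=1$ otherwise. Cutting at interior visits to $v$, we see that $P_{U'}(p,q)$ consists of
\begin{enumerate}
\item the paths $\pi\in P_U(p,q)$, for which $W_{U'}(\pi)=W_U(\pi)\,t$; and
\item the paths $\pi=\alpha\gamma_1\cdots\gamma_k\beta$ with $k\geq 0$, $\alpha\in P_U(p,v)$, $\gamma_i\in P_U(v,v)$, and $\beta\in P_U(v,q)$, for which
\[
W_{U'}(\pi)=W_U(\alpha)\,s\,W_U(\gamma_1)\,s\cdots W_U(\gamma_k)\,s\,W_U(\beta)\,t .
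\]
\end{enumerate}
The induction hypothesis applies to both $p$ and $v$, so the claim about edges follows. It also gives $W_U(\gamma_i)\leq w_U(v,v)$, whence $s\,W_U(\gamma_i)\,s\leq s$ by \eqref{eq:pivot}. A path of the second kind thus satisfies $W_{U'}(\pi)\leq W_{U'}(\alpha\beta)$, and those with $k\geq1$ do not affect the join. By the induction hypothesis and \eqref{eq:join},
\[
\bigl(w_U(p,q)+w_U(p,v)\,s\,w_U(v,q)\bigr)\,t=\bigsqcup\,\set{W_{U'}(\pi):\pi\in P_{U'}(p,q)} .
\]
If $q\neq v$, the left-hand side is $w_{U'}(p,q)$ by \eqref{eq:eliminate}. If $q=v$, then by \eqref{eq:pivot} and \eqref{eq:eliminate} it is
\[
w_U(p,v)\,\bigl(s+s\,w_U(v,v)\,s\bigr)=w_U(p,v)\,s=w_{U'}(p,v). \qedhere
\]
\end{proof}

The following is our only use of reducibility.

\begin{observation} \label{obs:cycles}
Suppose that $G$ is reducible and its order is admissible. Let $v\neq r_G$, and let $U$ be the set of vertices before $v$. Then each $\pi\in P_U(v,v)$ is a primitive local cycle of $v$. In particular, if $L_G(v)=\emptyset$ then $s_v=1$.
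\end{observation}
\begin{proof}
Some vertex $d$ of $\pi$ dominates all of $\pi$, so $v\in L_G(d)$. If $d\neq v$, then $d\in U$, whereas admissibility puts $v$ before $d$. Hence $d=v$ and $\pi$ is local. It is primitive because $v\notin U$. If $L_G(v)=\emptyset$, then $P_U(v,v)$ must be empty, and $v$ has no self-loop in $G/U$ by Lemma~\ref{lem:paths}.
\end{proof}

\section{Robustness of Summarization} \label{sec:robustness}

This section proves the theorem of Kincaid and Zhu, with elimination as defined in Section~\ref{sec:background}.

\begin{theorem} \label{thm:main}
Let $\mathbf{A}$ be a robust algebraic analysis. Let $G$ and $H$ be flow graphs over $A_X$ and $A_Y$, each with an admissible order, and suppose that $G$ is reducible. Let $\tuple{h,f}$ be a loop-preserving stuttering simulation from $G$ to $H$ with $h^{-1}(r_H)=\set{r_G}$. Then for every $v\in V_G$,
\[
\sem{G}(v)\simf\sem{H}(h(v)) .
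\]
\end{theorem}

Fix these data, and a witness $\rho$ as in Definition~\ref{def:loop-preserving}. We use the notation of Section~\ref{sec:paths} for both graphs, writing $U$ for initial segments in $G$ and $T$ for initial segments in $H$.

\subsection{Simulating Paths, Pivots, and Summaries}

When an edge is erased, the pivot at its target is left over. It is harmless, because pivots are idempotent.

\begin{lemma}[Paths] \label{lem:transfer}
Let $\pi$ be a path of $G$ that starts at a vertex $p$ with $h(p)\notin T$. If $s^U_u\simf s^T_{h(u)}$ for every vertex $u$ that $\pi$ enters, then $W_U(\pi)\simf W_T(\rho(\pi))$.
\end{lemma}
\begin{proof}
We use induction on $\pi$. For the empty path the claim is $1\simf 1$. Let $\pi=\pi'\tuple{u,v}$, so that $W_U(\pi)=W_U(\pi')\,w_G(u,v)\,s^U_v$. If the last edge is kept, then by (C1)
\[
W_U(\pi)\simf W_T(\rho(\pi'))\,w_H(h(u),h(v))\,s^T_{h(v)}=W_T(\rho(\pi)) .
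\]
If it is erased, then $\rho(\pi)=\rho(\pi')$, and (C1) gives $W_U(\pi)\simf W_T(\rho(\pi))\,s^T_{h(v)}$. The last factor can be dropped. Indeed, if $\rho(\pi)$ is non-empty, then it ends at $h(v)$, so its dressed weight already ends with the idempotent $s^T_{h(v)}$. If $\rho(\pi)$ is empty, then $h(v)=h(p)\notin T$, so $s^T_{h(v)}=1$.
\end{proof}

\begin{lemma}[Pivots] \label{lem:pivots}
For every non-root vertex $v$ of $G$, we have $s_v\simf s_{h(v)}$.
\end{lemma}
\begin{proof}
We use induction along the order of $G$. Let $x=h(v)$, which is not the root of $H$. Let $U$ be the set of vertices before $v$, and $T$ the set of vertices before $x$. If $P_U(v,v)=\emptyset$, then $s_v=1$ by Lemma~\ref{lem:paths}, and $1\simf 1\leq s_x$. So assume that $P_U(v,v)\neq\emptyset$, in which case $s_v=w_U(v,v)^*$. Let $b=w_T(x,x)$, and let $n\geq1$ be the number that consistent unrolling provides for $v$.

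Take any $\pi\in P_U(v,v)$. It is a primitive local cycle of $v$ by Observation~\ref{obs:cycles}. Each vertex $u$ of $\pi$ therefore satisfies $h(u)\in L_H(x)\subseteq T\cup\set{x}$, by loop membership and the admissibility of the order of $H$. We check that $s^U_u\simf s^T_{h(u)}$.
\begin{itemize}
\item If $h(u)\in T$, then $u\neq v$. Hence $u\in U$, and the induction hypothesis applies.
\item If $h(u)=x$, then $s^T_{h(u)}=1$. Also $s^U_u=1$: either $u=v\notin U$, or $L_G(u)=\emptyset$ by non-nesting and Observation~\ref{obs:cycles} applies.
\end{itemize}
Since $x\notin T$, Lemma~\ref{lem:transfer} gives $W_U(\pi)\simf W_T(\rho(\pi))$.

The path $\rho(\pi)$ runs from $x$ to $x$ within $T\cup\set{x}$, and exactly $n$ of its edges have source $x$. It is thus a concatenation of $n$ members of $P_T(x,x)$. By Lemma~\ref{lem:paths}, $W_T(\rho(\pi))\leq b^n$; moreover $x$ has a self-loop in $H/T$, so $s_x=b^*$.

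We have shown that $W_U(\pi)\simf b^n$ for all $\pi\in P_U(v,v)$. Lemma~\ref{lem:paths} and ($\dagger$) give $w_U(v,v)\simf b^n$, and therefore
\[
s_v=w_U(v,v)^*\simf (b^n)^*\leq b^*=s_x . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U=V_G\setminus\set{r_G}$ and $T=V_H\setminus\set{r_H}$, so that $h(U)\subseteq T$. Then $s^U_u\simf s^T_{h(u)}$ for all $u\in V_G$: at the root both sides are $1$, and elsewhere this is Lemma~\ref{lem:pivots}.

Take any $\pi\in P_U(r_G,v)$. Its first edge is kept. Otherwise both ends of that edge would map to $r_H$, making it a self-loop at $r_G$ with empty image, contrary to consistent unrolling. So $\rho(\pi)$ is non-empty. Its interior vertices are images of interior vertices of $\pi$, and hence $\rho(\pi)\in P_T(r_H,h(v))$. By Lemmas~\ref{lem:transfer} and~\ref{lem:paths},
\[
W_U(\pi)\simf W_T(\rho(\pi))\leq w_T(r_H,h(v))=\sem{H}(h(v)) .
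\]
Since $\sem{G}(v)=w_U(r_G,v)$, the theorem follows from Lemma~\ref{lem:paths} and ($\dagger$).
\end{proof}

\subsection{Elimination Orders and Roots} \label{sec:consequences}

The two orders in Theorem~\ref{thm:main} are unrelated. We therefore recover the fact that summaries are well defined, which \cite{KZ2026} obtains from a separate commutation argument.

\begin{corollary} \label{cor:order}
All admissible orders of a reducible flow graph over a PKA give the same summaries.
\end{corollary}
\begin{proof}
A PKA, viewed as a poset, is a robust analysis over the category with one arrow, and $\simf$ is then $\leq$. The identity on $G$ is loop-preserving: keep every edge and take $n=1$. Given two admissible orders, apply Theorem~\ref{thm:main} in both directions.
\end{proof}

One may also wish to let other vertices map to $r_H$. This is possible if summaries account for the empty path. Let $\widehat{G}$ be $G$ with a new root and an edge of weight $1$ from it to $r_G$. If no edge of $G$ enters $r_G$, then $\sem{\widehat{G}}$ agrees with $\sem{G}$ on $V_G$, except that its value at $r_G$ is $1$ instead of $0$.

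\begin{corollary} \label{cor:roots}
Assume the hypotheses of Theorem~\ref{thm:main}, with the condition on roots weakened to $h(r_G)=r_H$. Then $\sem{\widehat{G}}(v)\simf\sem{\widehat{H}}(h(v))$ for all $v\in V_G$, where the old roots are eliminated last.
\end{corollary}
\begin{proof}
The new roots change neither the cycles nor dominance among the old vertices, so the extended orders are admissible. Map the new root to the new root, keep the new edge, and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

Once its pivots are regarded as weights on vertices, elimination over a pre-Kleene algebra computes an exact join over paths. The theorem of Kincaid and Zhu then reduces to a comparison of pivots, in which each clause of loop preservation has one role. Loop membership confines the image of a cycle to a header and the vertices eliminated before it. Non-nesting ensures that no star separates consecutive trips around that header. Consistent unrolling supplies one exponent for all the cycles.

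The path formula holds for irreducible graphs too, but Observation~\ref{obs:cycles} does not. We have not addressed the question, raised in \cite{KZ2026}, of robustness when $G$ is irreducible.

\appendix

\section{The Two Conventions} \label{sec:conventions}

This appendix is not needed for the proof. It explains why the two conventions of Section~\ref{sec:introduction} belong in the statement. In both examples the base category has one arrow, so $\simf$ is $\leq$.

\subsection{Roots}

The last step of the original proof lists the preimages of the non-root vertices of $H$, and uses that list as an enumeration of the non-root vertices of $G$. This presupposes $h^{-1}(r_H)=\set{r_G}$.

\begin{example}
Work in the algebra of regular languages over $\set{a,c}$. Let $G$ be $r_G\xrightarrow{a}v$, let $H$ be $r_H\xrightarrow{c}x\xrightarrow{a}y$, and let $h(r_G)=x$ and $h(v)=y$. This is a stuttering simulation, and it preserves loops because there are none. Yet $\sem{G}(v)=a\not\leq ca=\sem{H}(y)$.

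Requiring only $h(r_G)=r_H$ is not enough, unless summaries are changed as in Corollary~\ref{cor:roots}. Let $G$ be $r_G\xrightarrow{1}v$, and let $H$ have one vertex and no edges. The constant map is a loop-preserving stuttering simulation, but $\sem{G}(v)=1$ and $\sem{H}(r_H)=0$.
\end{example}

\subsection{Vertices Without Self-Loops}

The elimination rule printed in \cite{KZ2026} inserts $0^*$ at a vertex with no self-loop. Their lock-step elimination lemma uses the fact that contracting such a vertex leaves the weight of a path unchanged, and so treats this factor as $1$. The PKA laws do not imply $0^*=1$, and inserting $0^*$ can make the theorem fail.

\begin{example}
Take the chain $0<1<e<\top$. Let both sum and product be the maximum, except that a product with a factor $0$ is $0$. Put $0^*=1^*=e$ and $e^*=\top^*=\top$. This is a PKA; the law $(a^n)^*\leq a^*$ holds because $a^n=a$ for $n\geq 1$, and $1^*$ is the least value of the star.

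Let $G$ have the edges $\tuple{r_G,u},\tuple{u,v},\tuple{v,u}$, and let $H$ have the edges $\tuple{r_H,x},\tuple{x,x}$, all of weight $1$. Map root to root, map $u$ and $v$ to $x$, and keep every edge. This preserves loops, with $L_G(u)=\set{u,v}$, $L_G(v)=\emptyset$, and $n=2$ at $u$. We have $\sem{H}(x)=1^*=e$. If eliminating $v$ inserted $0^*$, we would have $\sem{G}(u)=(1\cdot 0^*\cdot 1)^*=\top\not\leq e$.
\end{example}

Finally, suppose that one takes both the printed elimination rule and the printed non-nesting condition literally, allowing $u=v$ in the latter. Then $G$ is acyclic, and Theorem~\ref{thm:main} holds whatever the value of $0^*$. In this case Lemma~\ref{lem:pivots} is immediate, since $s_v=0^*\simf 0^*\leq s_{h(v)}$. The rest of the proof uses no property of pivots other than \eqref{eq:pivot}, which the printed pivots also satisfy.

\end{document}
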